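# Estimating Dominant Frequencies and Chirps with a Number of Samples Independent of the Signal Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work determines how many samples are needed to measure the strongest periodic component of a signal without reconstruction, when its frequency may drift. Fix a degree $d$ and take any signal of length $N$ bounded by 1. We show that its largest correlation with a polynomial phase of degree at most $d$ can be estimated within $\epsilon$, with probability $2/3$, from $O_d(\epsilon^{-2}\log(1/\epsilon))$ non-adaptive samples, whatever the value of $N$. For small $\epsilon$ and $N\ge\epsilon^{-3}$ this is optimal even among adaptive methods, while uniformly random sampling needs $\Omega(\epsilon^{-2}\log N)$ samples. The proof rests on a local-to-global theorem with polynomial bounds: on long records, the largest correlation is nearly unchanged by restriction to a small random lattice of sample times. As an application, we give a provably correct rule for bypassing reconstruction. It reports a dominant frequency track to a prescribed tolerance with a sample count independent of $N$.**

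***Index Terms*—Compressed sensing, Frequency estimation, Chirps, Polynomial phases, Sample complexity, Property testing**

## I. Introduction

A miniature sensor spends energy on every sample, and a compressive sensing (CS) system spends more on reconstruction. Often the user wants only one feature of the signal, such as a heart rate. The authors of [1] therefore place an estimation unit before the decoder. It computes a partial Discrete Cosine Transform (DCT) from random samples and skips reconstruction when one frequency appears sufficiently dominant.

That proposal leaves two questions. The first is what a reliable decision costs. The analysis in [1] compares two fixed coefficients, whereas a dominant frequency must beat all competitors, and their number grows with the record length $N$. The second concerns drift. Heart rate variation spreads a peak over many bins, and in several records of [1] more than 90% of the segments still go to the decoder. A drifting rate is naturally described by a *chirp*, a component whose phase is a polynomial in time. Allowing chirps multiplies the number of competitors again.

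We answer both questions for arbitrary bounded signals and every fixed degree $d$, with no sparsity assumption or noise model.

1. The strength of the strongest chirp can be estimated within $\epsilon$ from $O(\epsilon^{-2}\log(1/\epsilon))$ samples chosen in advance (Theorem 1).
2. For small $\epsilon$ and $N\ge\epsilon^{-3}$, no adaptive method improves this order. The uniformly random sampling of [1] needs $\Omega(\epsilon^{-2}\log N)$ samples, however they are processed (Theorem 3).
3. With $O(\epsilon^{-2}\log(1/(\epsilon\beta)))$ samples, one can certify dominance and read a dominant frequency track below the Nyquist limit to within $O(\beta)$. The certificate has slack $O(\epsilon)$ in the dominance degree and a constant factor in the tolerance (Theorem 4 and Corollary 1).

The estimator samples a random lattice of times and searches all polynomial phases in the lattice coordinates. A true chirp clearly produces a peak in this search. The main work is the converse, that the search does not overstate the true peak (Theorem 2).

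Section II reviews earlier work. Section III defines the model and the estimator and proves the upper and lower bounds. Section IV builds the heart rate estimator and discusses its limits.

## II. Background And Related Works

### A. Frequency Estimation from Few Samples

Matched filtering from random samples is analyzed in [6], including the estimation of a pure tone. Sparse Fourier transforms such as [15] recover the large coefficients of arbitrary signals. They locate frequencies to full resolution, so their sample counts grow with $\log N$. Chirp detection in Gaussian noise is studied in [4]. Repeated differencing, which we use in the analysis, is the basis of the polynomial-phase transform [16].

### B. Correlation Testing

Bounds independent of the domain size are known over finite vector spaces, beginning with the linearity test of [3]. On the Boolean cube, hashing the spectrum estimates the energy of the largest Fourier coefficient with $O(\epsilon^{-4})$ queries [18]. Over $\mathbb F_p^n$ with $p>d$, Gowers norms test correlation with polynomials of degree $d$. Under mild conditions they account for every affine-invariant correlation test with fixed query number [13]. Restriction to a random subspace estimates distances to testable affine-invariant properties [14]. A recent quantum algorithm gives implicit access to a nearly best quadratic on $\mathbb F_2^n$ [5].

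For signals indexed by time, the Gowers norm test fails once $d\ge2$. There are bounded sequences with large Gowers norm and negligible correlation with every polynomial phase of the corresponding degree [9], [10]. We know of no earlier sample bound independent of $N$ for this problem when $d\ge2$, nor of a tight bound when $d=1$.

### C. Local and Global Structure

Theorem 2 is an integer counterpart of the low-agreement tests for polynomials over finite fields [2], [17]. Its closest qualitative relative is the uniform polynomial Wiener–Wintner theorem [7]. That theorem needs total ergodicity, and here steps without small prime factors play a similar part.

Several tools in the proof are borrowed. Lemma 1(a) is Vinogradov's lemma, and Lemma 2 follows Gallagher's proof of the large sieve [8]. Lemma 4 combines a random selection argument in the spirit of Gowers [9] with the majority argument of [3].

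## III. Theory

### A. Dominant Chirp Signal Model

Write $e(\theta)=e^{2\pi i\theta}$ and $[N]=\{1,\dots,N\}$. Let $\|\theta\|$ be the distance from $\theta$ to the nearest integer. A *signal* is a function $x:\mathbb Z\to\mathbb C$ with $|x|\le1$ that vanishes outside $[N]$. The degree $d\ge1$ is fixed, and all implied constants may depend on it.

A *phase* is a real polynomial $P$ of degree at most $d$. Its *track* $P'(t)$ is the instantaneous frequency in cycles per sample. Put

$$\langle x,P\rangle=\frac1N\sum_t x(t)e(-P(t)),\qquad \rho(x)=\max_P|\langle x,P\rangle|,$$

$$\operatorname{dist}(P,P_1)=\max_{0\le t\le N}|P'(t)-P_1'(t)|.$$

For $d=1$, $\rho(x)$ is the height of the highest spectral peak, on or off the grid. The following definition adapts that of [1].

**Definition 1.** *A phase $P$ is* dominant *over a family $\mathcal F$ with degree $M$ and tolerance $\beta$ if $|\langle x,P\rangle|\ge|\langle x,P_1\rangle|+M$ for all $P_1\in\mathcal F$ with $\operatorname{dist}(P,P_1)>\beta$.*

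### B. Dominant Chirp Estimator

Let $L$ be a large integer, $r=d+1$ and $H=\lceil N/L\rceil$. Let $\mathcal H$ be the set of integers in $[H,2H]$ with no prime factor at most $L$. By the fundamental lemma of the sieve [12, Theorem 2.5], there is an absolute integer $C_0\ge2$ such that

$$|\mathcal H|=\Omega(H/\log L)\qquad\text{whenever }N\ge L^{C_0}. \tag{1}$$

Draw an offset $y\in[N]$ and steps $h_1,\dots,h_r\in\mathcal H$, uniformly and independently. Define

$$t(j)=y+j_1h_1+\dots+j_rh_r,\qquad J=\{j\in\mathbb Z\times[L]^{r-1}: t(j)\in[N]\}.$$

Fixing $(j_2,\dots,j_r)$ gives a *row*, whose times form a full residue class modulo $h_1$ in $[N]$. Thus $|J|=\Theta(L^r)$. Also $J\subset I^r$, where $I=[-2rL,2rL]\cap\mathbb Z$.

For a real polynomial $Q$ in $r$ variables of total degree at most $d$, put

$$\Lambda_x(Q)=\mathbb E_{j\in J}\,x(t(j))e(-Q(j)),\qquad \lambda(x)=\max_Q|\Lambda_x(Q)|.$$

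Let $\mathcal Q$ be the grid of such polynomials with coefficients in $[0,1)\cap L^{-d-2}\mathbb Z$. It has $L^{O(1)}$ elements. For large $L$, it approximates every $e(Q)$ within $1/L$ on $I^r$.

> **Algorithm 1: Peak Estimation**
>
> 1. Draw $y,h_1,\dots,h_r$.
> 2. Draw $k$ independent uniform points $j^{(1)},\dots,j^{(k)}\in J$ and read $x(t(j^{(l)}))$.
> 3. Return $\max_{Q\in\mathcal Q}\big|\frac1k\sum_l x(t(j^{(l)}))e(-Q(j^{(l)}))\big|$.

**Theorem 1.** *Let $0<\epsilon,\alpha<1/2$. For every $N$ there is a non-adaptive estimator that reads $O(\epsilon^{-2}\log(1/(\epsilon\alpha)))$ samples and, for each signal $x$, returns $\rho(x)$ within $\epsilon$ with probability at least $1-\alpha$. After sampling, it uses $(\epsilon\alpha)^{-O(1)}$ arithmetic operations.*

**Theorem 2.** *There are $0<c\le1$ and $L_0$, depending only on $d$, such that for all $L\ge L_0$, all $N\ge L^{C_0}$ and every signal $x$,*

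$$\Pr\big(|\lambda(x)-\rho(x)|>L^{-c}\big)\le L^{-c}.$$

*Proof of Theorem 1.* Take the least $L\ge L_0$ with $L^{-c}\le\epsilon\alpha/4$. If $N\ge L^{C_0}$, run Algorithm 1 with $k=O(\epsilon^{-2}\log L)$. By Hoeffding's inequality and a union bound, with probability $1-\alpha/2$ every empirical mean in step 3 is within $\epsilon/2$ of $\Lambda_x(Q)$. Theorem 2 finishes this case.

If $N<L^{C_0}$, the phases on $[N]$ themselves have a $1/L$-net of size $L^{O(1)}$. Uniform sampling from $[N]$ and the same union bound then suffice. □

### C. Auxiliary Estimates

This subsection and the next prove Theorem 2. Set $\delta=L^{-c}$, and use the following conventions.

- $A\lesssim B$ means $A\le\delta^{-C}B$. Here $C$ depends only on $d$ and on the exponents implicit in the hypotheses, and **not on $c$**.
- A set or event is *dense* if its relative size or probability is $\gtrsim1$. By (1), $\mathcal H$ is dense in $[2H]$.
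- A quantity is *negligible* if, for any prescribed constant $A$, it is at most $\delta^A$ once $c$ is small enough and $L$ is large enough.

Only finitely many exponents occur. We choose $c$ after all of them, and $L_0$ last. In particular, every quantity $\lesssim1$ may be assumed to be below $L^{1/8}$. The letter $q$ denotes a positive integer, so any $q\lesssim1$ is coprime to all members of $\mathcal H$.

We often apply a lemma to a dense event with some variables *frozen*. This means the following. Discard the values of those variables for which the conditional probability of the event is below half its average. Apply the lemma for each remaining value, and keep the most common $q$. The conclusion holds on a dense sub-event, and any real number produced depends only on the frozen variables.

**Lemma 1.** *Let $0<\eta\le L^{-1/4}$, and let $v=h_1\cdots h_s$ with $1\le s\le d$.*

*(a) If $U\ge L$ and $\|\theta u+b\|\le\eta$ for a dense set of $u\in[U]$, then $\|q\theta\|\lesssim\eta/U$ for some $q\lesssim1$.*

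*(b) If $\|\theta v\|\le\eta$ on a dense event, then $\|\theta\|\lesssim\eta/H^s$.*

*(c) If $\|\theta\|\ge(4H)^{-s}$, then $\Pr(\|\theta v\|\le L^{-1/4})$ is negligible.*

*Proof.* (a) Let $\gamma$ be the density. Two solutions differ by some $q\le2/\gamma$, so $\varphi=\|q\theta\|\le2\eta$. Assume $\varphi>0$. Some residue class modulo $q$ has at least $\gamma U/q$ solutions among at most $2U/q$ elements. Along it, $\theta u+b$ moves in steps of size $\varphi$. Counting passes near the integers gives

$$\frac{\gamma U}{q}\le\Big(\frac{2U\varphi}{q}+2\Big)\frac{4\eta}{\varphi}.$$

Since $\eta\le\gamma/16$, this yields $\varphi\le32\eta/(\gamma^2U)$.

(b) Let $s=1$. By (a), $\theta=a/q+\varphi$ with $a$ an integer and $|\varphi|\lesssim\eta/H$. For any solution $h_1$ we get $\|ah_1/q\|\lesssim\eta$, hence $\|ah_1/q\|<1/q$. So $q$ divides $ah_1$, and therefore divides $a$.

For $s>1$, freeze $h_2,\dots,h_s$. Then $\|\theta h_2\cdots h_s\|\lesssim\eta/H$ on a dense event, and induction applies.

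(c) If the probability were at least $\delta^A$, part (b) would give $\|\theta\|\lesssim L^{-1/4}H^{-s}$, a contradiction. □

The next lemma says that rows are fair samples. For a signal $g$, let

$$\operatorname{dev}(g)=\mathbb E_{\text{rows}}\Big|\frac{h_1}{N}\sum_{t\in\text{row}}g(t)-\frac1N\sum_tg(t)\Big|.$$

**Lemma 2.** *For every fixed signal $g$, $\mathbb E\operatorname{dev}(g)$ is negligible.*

*Proof.* Put $G(\theta)=\frac1N\sum_tg(t)e(-\theta t)$. Given the steps, a fixed row equals any given residue class with probability at most $2/h_1$. Parseval's identity modulo $h_1$ gives

$$\mathbb E\operatorname{dev}(g)^2\le2\,\mathbb E\sum_{a=1}^{h_1-1}|G(a/h_1)|^2.$$

Let $w=N|G|^2+2|GG'|$. Parseval's identity and Cauchy–Schwarz give $\int_0^1w=O(1)$. Each $|G(a/h_1)|^2$ is at most the integral of $w$ over the arc $|\theta-a/h_1|\le1/(2N)$, and these arcs are disjoint.

A point $\theta$ in one of the arcs satisfies $\|\theta\|\ge1/(4H)$ and $\|\theta h_1\|\le2/L$. By Lemma 1(c), each fixed $\theta$ is covered with negligible probability. Integrating against $w$ proves the lemma. □

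We now treat linear phases. A *box* is a product of intervals contained in $I^r$. Write $\Delta_uF(t)=F(t+u)\overline{F(t)}$ and $\hat F(\theta)=\sum_tF(t)e(-\theta t)$.

**Lemma 3.** *Let $F$ be a signal and let $\gamma\le1$ satisfy $\gamma\gtrsim1$. There is a list $\Xi$ of $\lesssim1$ frequencies, depending only on $F$ and $\gamma$, with the following property. Fix all but two of the steps arbitrarily. Outside an event of probability $\gamma$, every $\theta\in\mathbb R^r$ such that*

$$\Big|\sum_{j\in B}F(t(j))e(-\theta\cdot j)\Big|\ge\gamma L^r\quad\text{for some box }B \tag{2}$$

*satisfies $\max_{i\le r}\|\theta_i-\xi h_i\|\lesssim1/L$ for some $\xi\in\Xi$.*

*Proof.* Let $\tau$ be a small constant multiple of $\gamma^4$. Run matching pursuit on $F$ with the atoms $e(\xi t)1_{[N]}(t)$, until the residual $R$ satisfies $\sup|\hat R|\le\tau N$. Each step lowers the mean energy by at least $\tau^2$. So at most $\tau^{-2}$ atoms are used, each with a coefficient of modulus at most 1. Their frequencies form $\Xi$. We have $\sum|R|^2\le N$ and $|R|\lesssim1$.

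Call the free steps $h,h'$, and put

$$S(z)=\sup_{|\phi|,|\psi|\le1}\big|\mathbb E_{a,b\in I}R(z+ah+bh')\phi(a)\psi(b)\big|.$$

Two applications of Cauchy–Schwarz give

$$\mathbb E\sum_{z\in\mathbb Z}S(z)^4\le\mathbb E\,D(u,u'),\qquad D(u,u')=\sum_z\Delta_u\Delta_{u'}R(z).$$

Here $u=(a-a')h$ and $u'=(b-b')h'$, with $a,a',b,b'$ uniform in $I$. The variables $u,u'$ are independent, and each has characteristic function $\kappa(\varphi)=\mathbb E_h|\mathbb E_{a\in I}e(\varphi ah)|^2$.

For $\|\varphi\|\le1/(4H)$, summing the geometric series gives $\kappa(\varphi)\le\min(1,(N\|\varphi\|)^{-2})$. For other $\varphi$, Lemma 1(c) shows that $\kappa(\varphi)$ is negligible. The positive weight $\mu(n)=N^{-1}\exp(-|n|/N)$ satisfies $\hat\mu(\varphi)=\Theta(1/(1+N^2\|\varphi\|^2))$. Hence $\kappa\le O(\hat\mu)+\nu$ with $\nu$ negligible.

The function $D$ is symmetric, and $D(u,u')=\int|\widehat{\Delta_uR}(\varphi)|^2e(\varphi u')\,d\varphi$. Apply the bound on $\kappa$ first to $u'$ and then to $u$. The terms involving $\nu$ total at most $\tau^2N$, so

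$$\mathbb E\,D(u,u')\le O(1)\sum_n\mu(n)\int|\widehat{\Delta_nR}(\varphi)|^2\hat\mu(\varphi)\,d\varphi+\tau^2N.$$

For every $\varphi$,

$$\sum_n|\widehat{\Delta_nR}(\varphi)|^2=\int|\hat R(\vartheta)|^2|\hat R(\vartheta-\varphi)|^2d\vartheta\le\tau^2N^3.$$

Since $\mu\le1/N$ and $\int\hat\mu=1/N$, we obtain $\mathbb E\sum_zS(z)^4=O(\tau^2N)$. Thus $\mathbb E\,S(y+n)=O(\tau^{1/2})$ for every fixed shift $n$.

Now sum over the other $r-2$ coordinates of $j$. The largest contribution of $R$ to (2), over all $B$ and $\theta$, has expectation $O(\tau^{1/2}L^r)$. By Markov's inequality it is at most $\gamma L^r/2$ outside an event of probability $\gamma$. In that case some $\xi\in\Xi$ satisfies

$$\Big|\sum_{j\in B,\ t(j)\in[N]}e\Big(\sum_i j_i(\xi h_i-\theta_i)\Big)\Big|\gtrsim L^r.$$

The summation region meets every axis-parallel line in an interval. So for each $i$ the sum is $O(L^{r-1}/\|\xi h_i-\theta_i\|)$, and the claim follows. □

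The last lemma is the central one. It shows that a quantity which is very nearly linear in each of two variables separately is governed by a single global coefficient.

**Lemma 4.** *Let $u$ be uniform on a dense subset of $[U]$, where $U\ge L$. Let $\omega$ be an independent random variable with finite range, and let $v=v(\omega)$ be distributed as $h_1\cdots h_s$, with $1\le s\le d$. Suppose that real functions $\xi,\zeta$ and a number $0<\eta\le L^{-1/2}$ satisfy*

$$\|\xi(u)v-\zeta(\omega)u\|\le\eta$$

*on a dense event $E$. Then there are $a\in\mathbb R$ and $q\lesssim1$ such that $\|q\zeta(\omega)-av\|\lesssim\eta/U$ on a dense sub-event of $E$.*

*Proof.* We may take $u$ uniform on $[U]$. Put $\gamma=\Pr(E)/3$. Repeatedly delete from $E$ every value of $u$ or $\omega$ given which $E$ has conditional probability below $\gamma$. This removes probability at most $2\gamma$. For each surviving $\omega$, let $A_\omega=\{u:(\omega,u)\in E\}$, so that $|A_\omega|\ge\gamma U$. Set $K=\lceil4/\gamma\rceil$ and $n=\lfloor U/(4K)\rfloor$.

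*Passing to an exact problem.* For $u\in A_\omega$, let $m_\omega(u)$ be the integer nearest to $\xi(u)v-\zeta(\omega)u$. Every $l\in[K]$ is invertible modulo $v$. When $u$ and $u+lw$ both lie in $A_\omega$, define the slope

$$\psi_\omega(w,l,u)=l^{-1}\big(m_\omega(u+lw)-m_\omega(u)\big)\in\mathbb Z/v\mathbb Z.$$

Consider tuples with $w_1,w_2\in[2n]$, $w_3=w_1+w_2$, $l_1,l_2,l_3\in[K]$ and $u_1,u_2,u_3\in[U]$. Call a tuple *bad for $\omega$* if its three slopes $\psi_i=\psi_\omega(w_i,l_i,u_i)$ are defined and $\psi_1+\psi_2\ne\psi_3$.

Let $\xi_i=\xi(u_i+l_iw_i)-\xi(u_i)$. The number

$$\theta=l_2l_3\xi_1+l_1l_3\xi_2-l_1l_2\xi_3$$

does not depend on $\omega$. If the slopes are defined, the terms in $\zeta$ cancel. Then $\theta v$ is within $6K^2\eta$ of an integer congruent to $l_1l_2l_3(\psi_1+\psi_2-\psi_3)$ modulo $v$. For a bad tuple, this gives $\|\theta v\|\le L^{-1/4}$ and $\|\theta\|\ge1/(2v)\ge(4H)^{-s}$.

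By Lemma 1(c), each tuple is bad with negligible probability. The surviving values of $\omega$ are dense, so one of them has a negligible fraction of bad tuples. Fix it, and write $A,m,v_0,\zeta_0$ for its data.

*Defining a slope for every $w$.* Let $w\in[4n]$. The sets $A-lw$, $l\in[K]$, lie in an interval of $2U$ integers and have total size at least $4U$. Their pairwise intersections therefore have total size at least $2U$. Hence for some $l(w)\in[K]$, at least $U/K^2$ elements $u\in A$ satisfy $u+l(w)w\in A$.

Let $\Psi(w)$ be the slope at a uniformly random such $u$, drawn afresh at each evaluation. Take $w_1,w_2$ uniform in $[2n]$. This experiment gives each tuple at most $K^9$ times its uniform probability. So

$$\Psi(w_1)+\Psi(w_2)=\Psi(w_1+w_2) \tag{3}$$

fails with a negligible probability $\nu$.

*Majority vote.* Fix $z\in[n]$, and take $w,w'$ uniform in $[n]$. By (3), with probability at least $1-8\nu$,

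$$\Psi(z+w)+\Psi(w')=\Psi(z+w+w')=\Psi(w)+\Psi(z+w').$$

Thus $\Psi(z+w)-\Psi(w)$ agrees with an independent copy with probability at least $1-8\nu$. It therefore takes a single value $\chi(z)$ with at least that probability.

For $z<n$, split $\Psi(z+1+w)-\Psi(w)$ at $\Psi(w+1)$. Since $24\nu+1/n<1$, we get $\chi(z+1)=\chi(z)+\chi(1)$. So $\chi(z)=\mu z$ for some integer $\mu$. Using (3) once more, $\Psi(z)=\mu z$ with probability at least $1-12\nu\ge1/2$ when $z$ is uniform in $[n]$.

*Returning to $\xi$.* We have found at least $nU/(2K^2)$ pairs $(z,u)$ with slope $\mu z$. Some $u$ occurs in at least $n/(2K^2)$ of them, and these give at least $n/(2K^3)$ distinct points $u+l(z)z$. Those points form a dense set $A'\subset A$ on which $m(u')-\mu u'$ is congruent modulo $v_0$ to a constant $b$.

Put $a'=(\zeta_0+\mu)/v_0$ and $b'=b/v_0$. Then $\|\xi(u)-a'u-b'\|\le\eta/v_0$ for $u\in A'$. By the initial deletion, the event $E\cap\{u\in A'\}$ is dense. On it,

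$$\|(a'v-\zeta(\omega))u+b'v\|\le(2^s+1)\eta.$$

Apply Lemma 1(a) with $\omega$ frozen, and take $a=qa'$. □

### D. From Lattice Peaks to True Chirps

Call a polynomial in $j$ *major* if, for some $q\lesssim1$, every coefficient $b$ of a monomial of degree $s\ge1$ satisfies $\|qb\|\lesssim L^{-s}$. Such a polynomial is a rational part with small denominator plus a slowly varying part. The sum of two major polynomials is major.

**Proposition 1.** *Let $x$ be a signal and $1\le p\le d$. Suppose that for each outcome $(y,h_1,\dots,h_r)$ in a dense event $E$ there are a box $B$ and a polynomial $Q$ of degree at most $p$ with*

$$\Big|\sum_{j\in B}x(t(j))e(-Q(j))\Big|\gtrsim L^r. \tag{4}$$

*Then there is one polynomial $P$ of degree at most $p$, independent of the outcome, such that $Q(j)-P(t(j))$ is major on a dense sub-event of $E$.*

*Proof.* We use induction on $p$. For $p=1$, apply Lemma 3 with $\gamma$ below both $\Pr(E)/2$ and the normalized bound in (4). Choose the most common $\xi\in\Xi$ and take $P(t)=\xi t$.

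Let $p\ge2$. For $\mathbf i=(i_1,\dots,i_p)\in[r]^p$, put $T_{\mathbf i}=\partial_{i_1}\cdots\partial_{i_p}Q$. This real number is symmetric in the indices. Steps 1–4 find constants $a$ and $q\lesssim1$ such that, on a dense sub-event,

$$\|Z_{\mathbf i}\|\lesssim L^{-p}\ \text{ for all }\mathbf i,\qquad\text{where } Z_{\mathbf i}=qT_{\mathbf i}-ah_{i_1}\cdots h_{i_p}. \tag{5}$$

*Step 1: Differencing.* Fix $\mathbf i'=(i_2,\dots,i_p)$ and any dense $E'\subset E$. For $m=(m_2,\dots,m_p)\in[L]^{p-1}$, put

$$\bar m=m_2\cdots m_p,\qquad F_m=\Delta_{m_2h_{i_2}}\cdots\Delta_{m_ph_{i_p}}x.$$

For $G$ bounded by 1 and supported in $I^r$, van der Corput's inequality in the direction $\mathbf e_i$ reads

$$\Big|\sum_jG(j)\Big|^2\le O(L^r)\Big(L^{r-1}+\mathbb E_{l\in[L]}\Big|\sum_jG(j+l\mathbf e_i)\overline{G(j)}\Big|\Big).$$

Apply it to (4) in the directions $i_2,\dots,i_p$. Each application replaces the box by a smaller box and differences $Q$. For a dense set of $m$, we obtain (2) for $F_m$, with $\theta_i=\bar mT_{i,\mathbf i'}$ and some $\gamma\gtrsim1$.

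The signal $F_m$ depends only on $m$ and on the steps $h_{\mathbf i'}$ indexed by $\mathbf i'$. Since $r\ge p+1$, at least two steps remain free. Apply Lemma 3 with a sufficiently small $\gamma\gtrsim1$, and keep the most common position in the list. On a dense subset of $E'\times[L]^{p-1}$,

$$\|\bar mT_{i,\mathbf i'}-\xi h_i\|\lesssim1/L\quad\text{for all }i\in[r], \tag{6}$$

where $\xi$ is a function of $m$ and $h_{\mathbf i'}$ alone.

*Step 2: Removing the multipliers.* Suppose $i$ does not occur in $\mathbf i'$. Freeze $h_{\mathbf i'}$ and $m_3,\dots,m_p$. Apply Lemma 4 to (6) with $u=m_2$, $v=h_i$ and $\zeta=m_3\cdots m_pT_{i,\mathbf i'}$. Here $\omega$ consists of all remaining variables. We get

$$\|qm_3\cdots m_pT_{i,\mathbf i'}-\xi'h_i\|\lesssim L^{-2},$$

where $\xi'$ depends only on the frozen variables. Repeat with $m_3,\dots,m_p$ in turn. On a dense sub-event of $E'$,

$$\|qT_{i,\mathbf i'}-b(h_{\mathbf i'})h_i\|\lesssim L^{-p} \tag{7}$$

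for some $q\lesssim1$ and some function $b$.

*Step 3: One global coefficient.* Apply (7) successively for $i=1,\dots,p$, with $\mathbf i'$ listing the other elements of $[p]$. Pass to a common $q$, and write $T^*=qT_{1,\dots,p}$. On a dense event,

$$\|T^*-b_ih_i\|\lesssim L^{-p}\qquad(1\le i\le p),$$

where $b_i$ depends only on the $h_l$ with $l\in[p]\setminus\{i\}$.

We claim that for each $s\le p$, after enlarging $q$ and shrinking the event,

$$\|T^*-a_sh_1\cdots h_s\|\lesssim L^{-p},$$

with $a_s$ depending only on $h_{s+1},\dots,h_p$. For $s=1$, take $a_1=b_1$.

Given the claim for $s<p$, freeze $h_{s+2},\dots,h_p$. Apply Lemma 4 with $u=h_{s+1}$, $v=h_1\cdots h_s$, $\xi=a_s$ and $\zeta=b_{s+1}$. It gives $\|q'b_{s+1}-a_{s+1}v\|\lesssim L^{-p}/H$. Multiply by $h_{s+1}$, and replace $q$ and every $b_i$ by $q'$ times themselves. This proves the claim for $s+1$.

At $s=p$ the number $a=a_p$ is constant. So the bound in (5) holds for $\mathbf i=(1,\dots,p)$.

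*Step 4: The other coefficients.* Suppose the bound in (5) holds for $(i^*,\mathbf i')$, where $i^*$ does not occur in $\mathbf i'$. We extend it to $(i,\mathbf i')$ for every $i$.

Apply Step 1 to the current event, and put $\theta=q\xi-\bar m\,ah_{i_2}\cdots h_{i_p}$. By (6),

$$\|\bar mZ_{i,\mathbf i'}-\theta h_i\|\lesssim1/L\quad\text{for all }i.$$

Taking $i=i^*$ gives $\|\theta h_{i^*}\|\lesssim1/L$. Now $\theta$ depends only on $m$ and $h_{\mathbf i'}$. With these frozen, Lemma 1(b) gives $\|\theta\|\lesssim1/(LH)$. Hence $\|\bar mZ_{i,\mathbf i'}\|\lesssim1/L$ for every $i$.

Freeze the outcome and apply Lemma 1(a) to $m_2,\dots,m_p$ in turn. This gives $\|q'Z_{i,\mathbf i'}\|\lesssim L^{-p}$ for some $q'\lesssim1$. Multiplying $q$ and $a$ by $q'$ proves the new bound and preserves the old ones.

Every tuple with distinct entries is reached from $(1,\dots,p)$ by such replacements and by symmetry. A tuple with a repeated entry is reached from the tuple in which one copy of that entry is replaced by an unused index. Downward induction on the number of distinct entries proves (5).

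*Step 5: Lowering the degree.* Let $P_0(t)=at^p/(q\,p!)$. Write

$$Q(j)-P_0(t(j))=R(j)+Q_1(j),$$

where $R$ is homogeneous of degree $p$ and $\deg Q_1<p$. The derivatives of $R$ of order $p$ are the numbers $Z_{\mathbf i}/q$. By (5), $R=R_1+R_2$, where $R_1$ has rational coefficients with denominator $q\,p!$ and $R_2$ has coefficients of size $\lesssim L^{-p}$.

Expand the periodic function $e(-R_1)$ in $(q\,p!)^r$ linear characters. The gradient of $R_2$ is $\lesssim1/L$ on $I^r$. So we can cut $B$ into $\lesssim1$ boxes, small enough that replacing $R_2$ by a constant on each changes the sum in (4) by less than half its lower bound.

By pigeonholing, the signal $x\,e(-P_0)$ satisfies (4) on one of these boxes with the polynomial $Q_1+\ell$, where $\ell$ is linear and major. The induction hypothesis gives $P_1$ such that $Q_1+\ell-P_1(t(j))$ is major on a dense sub-event. Take $P=P_0+P_1$. □

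*Proof of Theorem 2.* Every row has $N/h_1+O(1)$ points, so

$$\Lambda_x(Q)=\mathbb E_{\text{rows}}\frac{h_1}{N}\sum_{j\in\text{row}}x(t(j))e(-Q(j))+O(1/L). \tag{8}$$

Let $P^*$ attain $\rho(x)$, and take $Q(j)=P^*(t(j))$. Lemma 2, applied to $x\,e(-P^*)$, shows that $\lambda(x)<\rho(x)-\delta$ has probability at most $\delta/2$.

Suppose that $\lambda(x)>\rho(x)+\delta$ with probability more than $\delta/2$. On this event a maximizing $Q$ satisfies (4) with $B=I\times[L]^{r-1}$. Proposition 1 gives a fixed phase $P$ such that $R(j)=Q(j)-P(t(j))$ is major on a dense sub-event.

Fix an outcome in that sub-event and a row. On the row,

$$R=R_1(j_1)/q+R_2(j_1/L)+\text{constant},$$

where $q\lesssim1$, $R_1$ has integer coefficients, and $R_2$ has coefficients of size $\lesssim1$. Also $j_1=(t-z)/h_1$ for an integer $z=O(N)$.

Since $h_1$ is invertible modulo $q$, the residue of $j_1$ modulo $q$ is an integer affine function of $t$. Moreover $j_1/L$ is an affine function of $t/N$ with bounded coefficients. So on this row, modulo 1 and up to a constant, $R$ equals

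$$S(t)=\sum_{s=1}^d\Big(\frac{n_st^s}{q}+\varphi_s\frac{t^s}{N^s}\Big),\qquad n_s\in\{0,\dots,q-1\},\quad|\varphi_s|\lesssim1.$$

Round each $\varphi_s$ to a multiple of $\delta/(100d)$. The rounded polynomials lie in a deterministic family $\mathcal S$ of size $\lesssim1$. Every $P+S$ is a phase, so $|\langle x,P+S\rangle|\le\rho(x)$. By (8),

$$\lambda(x)\le\rho(x)+\frac\delta2+\sum_{S\in\mathcal S}\operatorname{dev}\big(x\,e(-P-S)\big).$$

The last sum is therefore at least $\delta/2$ on a dense event. By Lemma 2 its expectation is negligible, a contradiction. □

### E. The Role of Randomness

The samples of Algorithm 1 are random but share a few common steps. The next theorem shows that some departure from uniform sampling is necessary, and that the rate of Theorem 1 is optimal.

**Theorem 3.** *Let $\epsilon$ be small enough in terms of $d$, and let $N\ge\epsilon^{-3}$. Suppose an estimator reads at most $k$ samples and, for every signal with values $\pm1$ on $[N]$, returns $\rho(x)$ within $\epsilon$ with probability at least $2/3$.*

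*(a) Even if it is adaptive, $k=\Omega(\epsilon^{-2}\log(1/\epsilon))$.*

*(b) If its sample times form a uniformly random $k$-subset of $[N]$, then $k=\Omega(\epsilon^{-2}\log N)$.*

*Proof.* Put $\sigma=10\epsilon$ and $c_t(\xi)=\cos2\pi\xi t$. Under the null law, the $x(t)$ are independent fair signs. Under the alternative, $\xi$ is uniform on $[0,1]$, and given $\xi$ the signs are independent with means $\sigma c_t(\xi)$.

Under the null law, a net of $N^{O(1)}$ phases and Hoeffding's inequality give $\rho(x)\le\epsilon$ with probability $1-o(1)$ as $\epsilon\to0$. Under the alternative, $\frac1N\sum_tx(t)c_t(\xi)$ has mean $5\epsilon$ and variance $O(1/N)$. So $\rho(x)\ge4\epsilon$ with probability $1-o(1)$. The two laws of the estimator's observations thus have total variation distance at least $1/4$, and hence $\chi^2\ge1/4$.

We may assume that the estimator reads exactly $k$ distinct times $t_1,\dots,t_k$. Take all expectations under the null law, and put

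$$V_i(\xi)=\prod_{l\le i}\big(1+\sigma x(t_l)c_{t_l}(\xi)\big).$$

For each $\xi$ this is a martingale, with $\mathbb EV_i^2\le(1+\sigma^2)^i$. The likelihood ratio is $\int_0^1V_k$. Orthogonality of martingale increments gives

$$\chi^2=\sigma^2\sum_{i=1}^k\mathbb E\Big(\int V_{i-1}c_{t_i}\Big)^2. \tag{9}$$

Bessel's inequality gives $\sum_{t\in[N]}(\int Vc_t)^2\le\frac12\int V^2$ for any real $V$.

(a) The time $t_i$ is determined by the estimator's coins and the earlier samples. By conditional Jensen, replacing $V_{i-1}$ by $V_k$ in (9) can only increase the sum. The times are distinct, so $\chi^2\le\frac12\sigma^2\exp(\sigma^2k)$. Hence $k\ge\sigma^{-2}\log(1/(2\sigma^2))$.

(b) We may assume $k\le N/2$, since otherwise the bound already holds. Reveal the times in random order. Each is uniform over at least $N/2$ unused values, so (9) gives

$$\chi^2\le\frac{\sigma^2}{N}\sum_{i=0}^{k-1}(1+\sigma^2)^i\le\frac{\exp(\sigma^2k)}{N}.$$

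Hence $k\ge\sigma^{-2}\log(N/4)$. □

## IV. Design Example

### A. Locating the Track

A monitor must report the rate as well as the strength of its peak. Call a phase $\Phi$ *admissible* if $|\Phi'|\le1/2$ on $[0,N]$, that is, if its track respects the Nyquist limit.

**Theorem 4.** *Let $0<\epsilon,\beta,\alpha<1/2$. From $O(\epsilon^{-2}\log(1/(\epsilon\beta\alpha)))$ non-adaptive samples of a signal $x$, one can compute a function $\hat\rho$ with finitely many values such that, with probability at least $1-\alpha$, every admissible $\Phi$ satisfies*

$$|\langle x,\Phi\rangle|-\epsilon\ \le\ \hat\rho(\Phi)\ \le\ \max_{\operatorname{dist}(P,\Phi)\le\beta}|\langle x,P\rangle|+\epsilon. \tag{10}$$

We use two standard forms of Weyl's theorem [11, Proposition 4.3 and Lemma 4.5], written in the monomial basis. Let $P(n)=\sum_{s\le d}a_sn^s$ and $0<\gamma<1/2$. Below, $C$ depends only on $d$ and may change from line to line.

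- **(W1)** If $|\mathbb E_{n\in[U]}e(P(n))|\ge\gamma$, then some $q\le\gamma^{-C}$ satisfies $\|qa_s\|\le\gamma^{-C}U^{-s}$ for all $s\ge1$.
- **(W2)** If $U\ge\gamma^{-C}$, $\eta\le\gamma/4$, and $\|P(n)\|\le\eta$ for at least $\gamma U$ values $n\in[U]$, then some $q\le\gamma^{-C}$ satisfies $\|qa_s\|\le\eta\gamma^{-C}U^{-s}$ for all $s\ge1$.

*Proof.* Let $W=\lceil\epsilon^{-C_1}/\beta\rceil$, with $C_1$ large in terms of $d$. For admissible $\Phi$, the polynomial $s\mapsto\Phi'(Ns)$ has bounded coefficients. So the admissible phases have a net $\mathcal N$ of radius $\epsilon/(32W)$ in $\operatorname{dist}$ and size $(W/\epsilon)^{O(1)}$.

Choose $L=(\epsilon\beta\alpha)^{-O(1)}$ with $L\ge\max(L_0,12W/\epsilon)$ and $L^{-c}\le\epsilon\alpha/(8|\mathcal N|)$. If $N<L^{C_0}$, uniform sampling and a net estimate every $\langle x,P\rangle$ within $\epsilon$, as in Theorem 1. So assume $N\ge L^{C_0}$.

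For $\Phi\in\mathcal N$, demodulate and smooth the signal:

$$g=x\,e(-\Phi),\qquad G_\Phi(t)=\mathbb E_{i\in[W]}\,g(t+i)\quad(t\in[N]).$$

For any phase $P$, put $w(t)=\mathbb E_{i\in[W]}e(P(t-i))$. Then

$$\big|\langle G_\Phi,P\rangle-\mathbb E_{t\in[N]}\,g(t)\overline{w(t)}\big|\le W/N. \tag{11}$$

If $\operatorname{dist}(\Phi_1,\Phi)\le\epsilon/(32W)$, take $P=\Phi_1-\Phi$. Then $|w(t)-e(P(t))|\le\epsilon/4$ for $W<t\le N$, and so

$$\rho(G_\Phi)\ge|\langle x,\Phi_1\rangle|-\epsilon/2. \tag{12}$$

For the converse, suppose $|\langle G_\Phi,P\rangle|\ge\epsilon/2$. By (11), $|w(t)|\ge\epsilon/8$ for at least $\epsilon N/8$ values of $t$. Apply (W1) in the variable $i$, whose linear coefficient is $-P'(t)$. After pigeonholing, one $q\le\epsilon^{-C}$ satisfies $\|qP'(t)\|\le\epsilon^{-C}/W$ for at least $\epsilon^CN$ values of $t$.

Now (W2), applied to $qP'$, controls the coefficients $a_s$ of $P$ with $s\ge2$. Evaluating at one of these $t$ controls $a_1$. We obtain $q'\le\epsilon^{-C}$ with

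$$\|q'a_s\|\le\frac{\epsilon^{-C}}{WN^{s-1}}\qquad(1\le s\le d).$$

Thus $P=P_1+P_2$, where $e(P_1)$ has period $q'$ and $|P_2'|\le\epsilon^{-C}/W\le\beta/2$ on $[-N,N]$.

Let $\mathfrak s$ be the mean of $e(P_1)$ over a period. Splitting $[W]$ into blocks of length $q'$ gives

$$w(t)=\mathfrak s\,\mathbb E_ie(P_2(t-i))+O(\epsilon^{-C}/W).$$

Each phase $\Phi+P_2(\cdot-i)$ is within $\beta/2$ of $\Phi$, and $|\mathfrak s|\le1$. So (11) yields

$$\rho(G_\Phi)\le\max_{\operatorname{dist}(P,\Phi)\le\beta/2}|\langle x,P\rangle|+\epsilon/2. \tag{13}$$

It remains to estimate all the $\rho(G_\Phi)$ from one set of samples. Draw a lattice, then draw $k=O(\epsilon^{-2}\log L)$ independent uniform pairs $(j,i)\in J\times[W]$, and read $x(t(j)+i)$. Given the lattice, the bounded variable

$$x(t(j)+i)\,e\big(-\Phi(t(j)+i)-Q(j)\big)$$

has mean $\Lambda_{G_\Phi}(Q)$. Apply Hoeffding's inequality over $\mathcal N\times\mathcal Q$, and Theorem 2 to each $G_\Phi$. With probability at least $1-\alpha$, maximizing the moduli of the empirical means over $\mathcal Q$ gives every $\rho(G_\Phi)$ within $\epsilon/2$.

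Assign to each admissible phase the estimate at a nearest point of $\mathcal N$. The radius of the net is at most $\beta/2$, so (12) and (13) give (10). □

### B. Heart Rate Estimation Algorithm

Let $\mathcal F$ be a nonempty family of admissible phases, for example those whose tracks stay in the cardiac band. Let $\mathcal F^+$ consist of all phases within distance $\beta$ of a member of $\mathcal F$. Fix a dominance threshold $M_L>0$.

> **Algorithm 2: Heart Rate Detection with Drift**
>
> 1. Compute $\hat\rho$ as in Theorem 4.
> 2. Choose $\Phi^*\in\mathcal F$ maximizing $\hat\rho$.
> 3. Check whether $\hat\rho(\Phi^*)-\hat\rho(\Phi)\ge M_L+2\epsilon$ for all $\Phi\in\mathcal F$ with $\operatorname{dist}(\Phi,\Phi^*)>4\beta$.
> 4. If so, bypass reconstruction and report the track of $\Phi^*$. Otherwise request reconstruction.

**Corollary 1.** *For each signal, with probability at least $1-\alpha$ both of the following hold.*

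*(a) If Algorithm 2 bypasses reconstruction, then some phase within distance $\beta$ of $\Phi^*$ is dominant over $\mathcal F$ with degree $M_L$ and tolerance $5\beta$.*

*(b) If some $P^*\in\mathcal F$ is dominant over $\mathcal F^+$ with degree $M_L+4\epsilon$ and tolerance $\beta$, then Algorithm 2 bypasses reconstruction and $\operatorname{dist}(\Phi^*,P^*)\le2\beta$.*

*Proof.* Assume (10).

(a) Choose $P$ within $\beta$ of $\Phi^*$ with $|\langle x,P\rangle|\ge\hat\rho(\Phi^*)-\epsilon$. Any $\Phi\in\mathcal F$ farther than $5\beta$ from $P$ is checked in step 3. Hence

$$|\langle x,\Phi\rangle|\le\hat\rho(\Phi^*)-M_L-\epsilon\le|\langle x,P\rangle|-M_L.$$

(b) Any $\Phi\in\mathcal F$ farther than $2\beta$ from $P^*$ satisfies

$$\hat\rho(\Phi)\le|\langle x,P^*\rangle|-M_L-3\epsilon\le\hat\rho(P^*)-M_L-2\epsilon.$$

So $\Phi^*$ is within $2\beta$ of $P^*$. Every $\Phi$ checked in step 3 is then farther than $2\beta$ from $P^*$, and the check succeeds. □

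### C. Discussion

The results are asymptotic. The exponent $c$ is small and has not been optimized, so the search cost, though polynomial, has a large degree. The lattice is used only when $N\ge L^{C_0}$. We claim no saving for the 1024-point segments of [1], and we report no experiments.

The sample counts cover the estimation unit alone. A signal sent on to reconstruction may need more samples. The track is reported to a tolerance fixed in advance, and its coefficients are not recovered to full resolution. This is what allows the factor $\log N$ to disappear.

## V. Conclusions

For bounded signals and every fixed degree, measuring the strongest chirp to a small additive error $\epsilon$ takes $\Theta(\epsilon^{-2}\log(1/\epsilon))$ samples once $N\ge\epsilon^{-3}$. Uniformly random sampling cannot attain a bound independent of $N$, but sampling from a small random lattice does. The same samples, with short random shifts and a count that depends also on the tolerance, support a correct bypass decision in the presence of polynomial drift. The best dependence on the degree and a practical search procedure remain open.
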